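\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand\remark{\medskip\noindent\textit{Remark.} }

\begin{document}

\begin{center}
\hrule\vskip7mm
\textbf{CONDORCET PRINCIPLES AND INVOLVEMENT\\ FOR CLONE-CONSISTENT RANKING RULES}
\par\medskip Claude. Autonomous unpublished manuscript
\vskip5mm\hrule
\end{center}

\begin{abstract}
We consider voting rules that produce a transitive collective preference and treat clones consistently. Four conditions are examined: ranking a Condorcet winner first, ranking a Condorcet loser last, and the ranking versions of positive and negative involvement. A set of these conditions can be satisfied if and only if it contains neither the winner condition together with positive involvement nor the loser condition together with negative involvement. The four maximal sets are attained by monotonic, polynomial-time rules that come from four ways of evaluating one logical clause. On complete rankings, two of them are the rules of Schulze and Woodall. The other two appear to be new. One is a Condorcet method that is independent of clones, satisfies negative involvement, and lets any tie for the victory be broken by two votes. The other is a monotonic runoff that is independent of clones, satisfies positive involvement and later-no-harm, and never elects a Condorcet loser.

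\bigskip\noindent\textbf{Classification MSC2020:} \textit{91B12, 91B14, 03B42.}
\end{abstract}

\section{Introduction}

This article determines how far the principles of Condorcet can be reconciled with protection against the strong no-show paradoxes, in a ranking method that is not disturbed by clones. Its starting point is a formula of Camps, Mora and Saumell~\cite{cms}.

\paragraph{1.1}
A voter who goes to the polls should not thereby cause the defeat of her first choice, nor the victory of her last one. These requirements are known as \textbf{positive} and \textbf{negative involvement} \cite{saari,perez}. They are weak forms of participation, which Moulin proved incompatible with the Condorcet principle for four or more options~\cite{moulin}. Even these weak forms are hard to combine with independence of clones~\cite{tideman}.

Among Condorcet methods, maximin satisfies both of them but is sensitive to clones. Schulze's method of paths~\cite{schulze} is independent of clones but violates both. Split Cycle~\cite{hp} has all these properties, but it leaves ties that no bounded number of additional votes can break.

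Holliday~\cite{holliday} has recently shown that there is a real obstacle here. Suppose that a rule elects Condorcet winners, rejects Condorcet losers, and allows ties to be broken by a bounded number of votes. Then it violates both kinds of involvement. Following a suggestion of Peters, he also takes up independence of clones as a substitute for the condition on losers.

Giving up the Condorcet principle has not settled the matter. Instant runoff satisfies positive involvement, resists clones and never elects a Condorcet loser, but it is not monotonic~\cite{smith}. Woodall's method of descending coalitions~\cite{woodall} is monotonic, resists clones and even satisfies participation, but it can elect a Condorcet loser.

So one is led to two questions. Can a decisive Condorcet method be independent of clones and keep one of the two kinds of involvement? Can a decisive monotonic method have the three virtues of instant runoff just mentioned? We will answer both in the affirmative.

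\paragraph{1.2}
The comprehensive prominence doctrine of \cite[\S6.4]{cms} contains the following clause: if every member of a non-empty set $X$ is preferred to every option outside it, then no outsider is a right choice. Let $v(p_{rs})$ be the fraction of voters who prefer $r$ to $s$. It is shown there that the winners are the options $y$ that minimize
\begin{equation}\label{eq:cms}
\max_{\emptyset\ne X\not\ni y}\ \min_{r\in X,\ s\notin X} v(p_{rs}).
\end{equation}

The premises of that clause form a rectangle, with a row for each $r\in X$ and a column for each $s\notin X$. Formula (\ref{eq:cms}) counts the supporters of each \emph{entry} and keeps the smallest count. However, the ballots also tell us how many voters support several entries at once. Information of this kind is what turns minimax into plurality in \cite[\S5.2]{cms}. We can therefore count the supporters of each \emph{row}, of each \emph{column}, or of the \emph{whole} rectangle, and again keep the smallest count.

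The choice matters. Consider 27 voters and four options $a,b,c,y$. For each of the three cyclic rotations $(p,q,r)$ of $(a,b,c)$, the votes are
\begin{equation}\label{eq:example}
3:\ y\succ p\succ q\succ r,\qquad 4:\ p\succ q\succ y\succ r,\qquad 2:\ p\succ q\succ r\succ y.
\end{equation}
The four evaluations give the following numbers:
\[
\begin{array}{c|cccc}
X&\text{entries}&\text{rows}&\text{columns}&\text{whole}\\\hline
\{a,b,c\}&\mathbf{14}&\mathbf{14}&6&6\\
\{y\}&13&9&\mathbf{13}&\mathbf{9}
\end{array}
\]
The first two will rank $y$ last, and the other two will rank it first.

\paragraph{1.3}
Each evaluation leads to a monotonic and clone-consistent ranking rule. On complete rankings, entries give Schulze's method and the whole rectangle gives Woodall's. Columns answer the first question of \S1.1 and rows answer the second. As far as we know, these two rules are new, and so are the combinations of properties that they achieve.

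For clone-consistent rankings, the four rules cover every feasible combination of the two Condorcet conditions and the two involvement conditions. This is Theorem~\ref{th:main}, which is proved in sections 3--6. Section~6 also shows that the row rule is a runoff: it elects the survivor of an elimination order whose largest discarded pile of votes is as small as possible. Section~7 identifies the two known rules and proves an inclusion that was left open in \cite[\S6.4.5]{cms}.

\section{General framework}

\paragraph{2.1}
Let $A$ be a set of $N\ge2$ options. A \textbf{ballot} is a weak order on $A$, and `preferred' always means strictly preferred. A truncated list is a ballot whose unlisted options are tied at the bottom. A \textbf{complete ranking} is a ballot without ties. A \textbf{profile} is a collection of $n\ge1$ ballots.

For disjoint non-empty sets $R,T\subset A$, we write $V(R,T)$ for the number of ballots that prefer every member of $R$ to every member of $T$. Braces around single options are omitted. Enlarging $R$ or $T$ cannot increase this number. Unlike in \cite{cms}, a tie in a ballot counts for neither side.

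A \textbf{ranking rule} assigns an asymmetric and transitive relation, read as `$x$ \textbf{beats} $y$', to every profile on every finite set of options. The \textbf{winners} are the unbeaten options. They always exist.

A set $K\subsetneq A$ is a set of \textbf{clones} if every ballot puts each $z\notin K$ above all of $K$, below all of $K$, or level with all of $K$. Contracting $K$ to a single option then gives a smaller profile. We denote the contraction map by $\pi$. A ranking rule is \textbf{clone-consistent} if, for $x,y$ not both in $K$, the option $x$ beats $y$ exactly when $\pi x$ beats $\pi y$ in the contracted profile.

In that case an option outside $K$ wins if and only if it wins after contraction. Some member of $K$ wins if and only if $\pi K$ does, since some member of $K$ is unbeaten within $K$. So the winners are independent of clones in the sense of~\cite{tideman}.

\paragraph{2.2}
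A change in the profile \textbf{does not harm} $x$ if $x$ still beats every option that it beat before, and no new option beats $x$. It \textbf{does not help} $x$ if the reverse change does not harm $x$. Our four main conditions are the following.
\begin{itemize}
\item[(W)] If $V(x,y)>n/2$ for every $y\ne x$, then $x$ beats every other option.
\item[(L)] If $V(y,x)>n/2$ for every $y\ne x$, then every other option beats $x$.
\item[(PI)] Adding a ballot that prefers no option to $x$ does not harm $x$.
\item[(NI)] Adding a ballot that prefers $x$ to no option does not help $x$.
\end{itemize}
The first two are the majority versions of the Condorcet principles used in \cite[\S6.1]{cms}. The last two imply positive and negative involvement for the winners. A related condition on defeats is studied in~\cite{dhp}.

We will also obtain the following properties.
\begin{itemize}
\item[(M)] \textit{Monotonicity.} Raising $x$ in a ballot, with no other change, does not harm~$x$.
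\item[(S)] \textit{Solid majorities.} If $V(X,A\setminus X)>n/2$, then every member of $X$ beats every outsider.
\item[(U)] \textit{Unanimity.} If $V(x,y)=n$, then $x$ beats $y$.
\item[(D$_k$)] \textit{Decisiveness.} Any winner can be made the only winner by adding at most $k$ complete rankings.
\item[(H)] \textit{Later-no-harm.} Breaking ties among options that a ballot puts strictly below $x$ does not harm $x$. This includes extending a truncated list that mentions~$x$.
\end{itemize}

\paragraph{2.3}
Let $X$ be a non-empty proper subset of $A$. Its \textbf{support} $\sigma(X)$ will be one of the four numbers
\begin{equation}\label{eq:sigma}
\begin{aligned}
\sigma_E(X)&=\min_{r\in X,\ s\notin X}V(r,s),&\qquad
\sigma_R(X)&=\min_{r\in X}V(r,A\setminus X),\\
\sigma_C(X)&=\min_{s\notin X}V(X,s),&
\sigma_W(X)&=V(X,A\setminus X).
\end{aligned}
\end{equation}
In each case the rectangle $X\times(A\setminus X)$ is cut into \textbf{pieces} $R\times T$, and $\sigma(X)$ is the least of the numbers $V(R,T)$. For $x\ne y$ we put
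\begin{equation}\label{eq:d}
d(x,y)=\max\{\,\sigma(X)\mid x\in X,\ y\notin X\,\},
\end{equation}
and we declare that $x$ beats $y$ when $d(x,y)>d(y,x)$. According to the support used, we speak of the \textbf{entry}, \textbf{row}, \textbf{column} and \textbf{whole} rules. All four are clearly anonymous and neutral.

\begin{theorem}\label{th:main}
\textup{(a)} The four rules are clone-consistent ranking rules. They satisfy \textup{(M)}, \textup{(S)} and \textup{(U)}, and they can be computed in polynomial time. They also have the following properties:
\begin{center}\upshape
\begin{tabular}{l|ll}
entry rule & (W), (L) & (D$_2$)\\
column rule & (W), (NI) & (D$_2$)\\
row rule & (PI), (L) & (D$_{N-1}$), (H)\\
whole rule & (PI), (NI) & (D$_{N-1}$), (H)
\end{tabular}
\end{center}
\textup{(b)} No clone-consistent ranking rule satisfies both \textup{(W)} and \textup{(PI)}, and none satisfies both \textup{(L)} and \textup{(NI)}. This holds already for complete rankings of at most four options.
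\end{theorem}

Every subset of the four main conditions either contains one of the two pairs in (b) or is contained in a line of the table. So the theorem decides all sixteen cases. If we look only at the winners, part (a) gives the answers announced in \S1.1.

\begin{corollary}\label{co:column}
The column rule always elects a Condorcet winner when there is one. It is monotonic, is independent of clones and satisfies negative involvement. Any of its tied winners can be made the only one by two additional votes.
\end{corollary}

\begin{corollary}\label{co:row}
The row rule never elects a Condorcet loser. It is monotonic, is independent of clones and satisfies positive involvement and later-no-harm. Any of its tied winners can be made the only one by $N-1$ additional votes.
\end{corollary}

In particular, the version of Holliday's impossibility that uses negative involvement becomes false, for two-voter resolvability, if independence of clones replaces the condition on Condorcet losers.

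\section{Supports}

Throughout this section $\sigma$ is any of the four supports. We will repeatedly use the inequalities
\begin{equation}\label{eq:bounds}
V(X,A\setminus X)\ \le\ \sigma(X)\ \le\ V(r,s)\qquad(r\in X,\ s\notin X).
\end{equation}
They imply that $d(x,y)\le V(x,y)$.

\paragraph{3.1}\textbf{Transitivity.}

\begin{proposition}\label{pr:trans}
The relation `beats' is transitive. Every winner minimizes
\[
g(y)=\max_{X\not\ni y}\sigma(X)=\max_{x\ne y}d(x,y).
\]
\end{proposition}

\begin{proof}
Suppose that $x$ beats $y$ and $y$ beats $z$. Among the sets that contain some but not all of $x,y,z$, consider those of greatest support. None of them contains $y$ and omits $x$, since this would give $d(y,x)\ge d(x,y)$. Likewise, none contains $z$ and omits $y$. So all of them contain $x$ and omit $z$. Hence $d(x,z)>d(z,x)$.

Now let $x$ be a winner, let $y\ne x$, and let $X$ omit $x$. If $y\notin X$, then $\sigma(X)\le g(y)$. If $y\in X$, then $\sigma(X)\le d(y,x)\le d(x,y)\le g(y)$. Therefore $g(x)\le g(y)$.
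\end{proof}

The function $g$ is the analogue of (\ref{eq:cms}). So our rules select among the options that the corresponding form of comprehensive prominence would leave undecided.

\paragraph{3.2}\textbf{Clones.}

\begin{proposition}\label{pr:clones}
Let $K$ be a set of clones, and let a bar refer to the contracted profile. If $x,y$ are distinct and not both in $K$, then $d(x,y)=\bar d(\pi x,\pi y)$. In particular, the rule is clone-consistent.
\end{proposition}

\begin{proof}
If $R$ and $T$ do not both meet $K$, then $V(R,T)=\bar V(\pi R,\pi T)$. Suppose that $X$ contains all or none of $K$. Then $\pi$ maps the pieces of $X$ onto those of $\pi X$, so $\sigma(X)=\bar\sigma(\pi X)$. It therefore suffices to show that the maximum in (\ref{eq:d}) is attained by a set of this kind.

Let $X$ contain some $k'\in K$ and omit some $k''\in K$. We claim that
\begin{equation}\label{eq:split}
\sigma(X)\le\sigma(X\setminus K),\qquad \sigma(X)\le\sigma(X\cup K),
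\end{equation}
each inequality holding whenever the set on its right is non-empty and proper.

Take any piece $R\times T$ of $X\setminus K$. If $T$ contains clones, replace them by the single option $k''$. This does not change $V(R,T)$, because $R$ contains no clone. The resulting rectangle is contained in a piece of $X$, so $\sigma(X)\le V(R,T)$. This gives the first inequality. For the second, take a piece of $X\cup K$ and replace any clones in $R$ by $k'$.

Finally, suppose that $x\in X$ and $y\notin X$. If $x\notin K$, then $X\setminus K$ still contains $x$ and omits $y$. Otherwise $y\notin K$, and $X\cup K$ does so. By (\ref{eq:split}), the replacement does not decrease the support.
\end{proof}

\paragraph{3.3}\textbf{Monotonicity and majorities.}

\begin{proposition}\label{pr:majority}
The rule satisfies \textup{(M)}, \textup{(S)} and \textup{(U)}. Moreover, if $\sigma(X)>n/2$, then every member of $X$ beats every outsider.
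\end{proposition}

\begin{proof}
Let $x$ be raised in a ballot. If $x\in X$, every piece $R\times T$ of $X$ has $x\notin T$, so its count cannot decrease. If $x\notin X$, every piece has $x\notin R$, so its count cannot increase. Thus $d(x,y)$ does not decrease and $d(y,x)$ does not increase. This proves (M).

Let $\sigma(X)>n/2$, $x\in X$ and $y\notin X$. Then $d(x,y)>n/2$, while
\[
d(y,x)\le V(y,x)\le n-V(x,y)\le n-\sigma(X)<n/2.
\]
This proves the last statement, and (S) follows from (\ref{eq:bounds}).

Finally, let $V(x,y)=n$. Then $d(y,x)=0$. Fix a ballot and let $X$ consist of the options that it ranks at least as high as $x$. This set omits $y$, and $\sigma(X)\ge1$ by (\ref{eq:bounds}). So $x$ beats $y$.
\end{proof}

\section{Involvement}

\paragraph{4.1}
The four rules differ in the shape of their pieces. A piece that spans all the outsiders cannot be supported by a voter whose favourite is one of them. On the other hand, pieces with a single outsider can detect a Condorcet winner. The next two propositions make this precise.

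\begin{proposition}\label{pr:condorcet}
The entry and column rules satisfy \textup{(W)}. The entry and row rules satisfy \textup{(L)}.
\end{proposition}

\begin{proof}
For entries and columns, $\sigma(\{x\})=\min_{y\ne x}V(x,y)$. For entries and rows, $\sigma(A\setminus\{x\})=\min_{y\ne x}V(y,x)$. Apply the last statement of Proposition~\ref{pr:majority}.
\end{proof}

\begin{proposition}\label{pr:involvement}
The row and whole rules satisfy \textup{(PI)} and \textup{(H)}. The column and whole rules satisfy \textup{(NI)}.
\end{proposition}

\begin{proof}
Adding a ballot, or breaking ties in one, cannot decrease any number $V(R,T)$. So it cannot decrease any value of $d$.

Consider the row or the whole rule. If $x\notin X$, every piece $R\times T$ of $X$ has $x\in T$. A ballot that prefers no option to $x$ supports no such piece. Adding it therefore leaves every $d(y,x)$ unchanged, which proves (PI).

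Next, a ballot can support such a piece only if it puts all of $R$ above $x$. The comparisons that involve those options are not affected by breaking ties below $x$. Again every $d(y,x)$ is unchanged, which proves (H).

Consider now the column or the whole rule. If $x\in X$, every piece of $X$ has $x\in R$. A ballot that prefers $x$ to no option supports no such piece. Adding it leaves every $d(x,y)$ unchanged, which proves (NI).
\end{proof}

\paragraph{4.2}
These properties are not bought at the price of persistent ties.

\begin{proposition}\label{pr:decisive}
The row and whole rules satisfy \textup{(D$_{N-1}$)}. The entry and column rules satisfy \textup{(D$_2$)}.
\end{proposition}

\begin{proof}
Let $x$ be a winner, so that $d(x,y)\ge d(y,x)$ for every $y\ne x$. Primes will refer to the profile after the new votes are added.

\smallskip\noindent\textit{Rows and whole.}
For each $y\ne x$, choose a set $X_y$ that attains $d(x,y)$. Add a complete ranking that begins with $x$ and has $X_y$ as an initial segment. It supports every piece of $X_y$, so $d'(x,y)\ge d(x,y)+1$. All the new ballots begin with $x$, so $d'(y,x)=d(y,x)$ by the preceding proof. Hence $x$ beats every other option.

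\smallskip\noindent\textit{Entries and columns.}
Put $\sigma(A)=\infty$. If $X$ and $Y$ intersect, then
\begin{equation}\label{eq:meet}
\sigma(X\cap Y)\ge\min\big(\sigma(X),\sigma(Y)\big).
\end{equation}
Indeed, a piece of $X\cap Y$ has a single outsider, so it is contained in a piece of $X$ or in a piece of $Y$.

For an integer $t$, put
\[
C_t=\{x\}\cup\{\,z\ne x\mid d(x,z)<t\,\}.
\]
By (\ref{eq:d}), this is the intersection of all sets that contain $x$ and have support at least $t$. So (\ref{eq:meet}) gives $\sigma(C_t)\ge t$.

Add two complete rankings. Both begin with $x$ and list the other options $z$ by increasing $d(x,z)$. Options with the same value appear in opposite orders in the two rankings. Every $C_t$ is an initial segment of both. Fix $y\ne x$ and put $t=d(x,y)$. Since $y\notin C_t$, we get
\[
d'(x,y)\ge\sigma'(C_t)\ge t+2.
\]

It remains to show that $\sigma'(Y)\le t+1$ for every set $Y$ that contains $y$ and omits $x$. Let $z\in Y$ minimize $d(x,z)$. Put $u=d(x,z)\le t$ and $C=C_{u+1}$. The set $Y\cap C$ contains $z$ and omits $x$. Since $x$ is a winner,
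\[
\sigma(Y\cap C)\le d(z,x)\le u.
\]
So $Y\cap C$ has a piece $R\times\{s\}$ with $V(R,s)\le u$. We must have $s\in C$, for otherwise this piece would be contained in a piece of $C$, whose count exceeds $u$. Hence $s\notin Y$, and $R\times\{s\}$ is contained in a piece of $Y$.

Every $r\in R$ has $d(x,r)=u$, whereas $s=x$ or $d(x,s)\le u$. So at least one of the two new ballots puts $s$ above a given $r\in R$. Therefore
\[
\sigma'(Y)\le V'(R,s)\le u+1\le t+1.\qedhere
\]
\end{proof}

\remark For the row, column and whole rules, ties are exceptional throughout the ranking. In these cases a piece determines the set $X$ that it comes from. So $d(x,y)=d(y,x)$ forces an equation $V(R,T)=V(R',T')$ between two different rectangles. A rectangle is a strict partial order, and hence the intersection of its linear extensions. Different rectangles are therefore supported by different sets of complete rankings. Thus, among profiles of complete rankings, all ties lie in finitely many hyperplanes.

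\section{Incompatibility}

We now prove part (b) of Theorem~\ref{th:main}. The device of adding votes until a Condorcet winner appears is due to Moulin~\cite{moulin} and is also basic in \cite{perez,holliday}. Combined with transitivity and one clone, it turns a majority cycle into a cycle of the collective preference.

\begin{proof}[Proof of Theorem~\ref{th:main}\textup{(b)}]
Suppose that a clone-consistent ranking rule satisfies (W) and (PI). Let $P$ be the profile
\[
2:\ a\succ b\succ c,\quad 1:\ b\succ c\succ a,\quad 1:\ c\succ a\succ b,\quad 1:\ c\succ b\succ a.
\]
Here $V(a,b)=V(b,c)=V(c,a)=3$. Let $(y,z,u)$ be any cyclic rotation of $(a,b,c)$. We will show that $y$ beats $z$ in $P$.

Form $\widetilde P$ by inserting a new option $w$ immediately above $z$ in all five ballots. Form $Q$ by adding to $\widetilde P$ the ballot $z\succ y\succ w\succ u$.

First add to $Q$ the ballot $w\succ y\succ z\succ u$. Then $y$ is preferred to each other option by 4 votes out of 7, so it beats $w$. The added ballot begins with $w$. By (PI), $y$ already beats $w$ in $Q$.

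Alternatively, add to $Q$ three ballots $z\succ w\succ y\succ u$. Then $w$ is preferred to $z$, $y$ and $u$ by 5, 5 and 7 votes out of 9, so it beats $z$. The added ballots begin with $z$. By (PI), $w$ already beats $z$ in $Q$.

By transitivity, $y$ beats $z$ in $Q$. The ballot that took us from $\widetilde P$ to $Q$ begins with $z$, so $y$ beats $z$ in $\widetilde P$. Contracting the clones $w,z$ shows that $y$ beats $z$ in $P$.

Thus $a$ beats $b$, $b$ beats $c$ and $c$ beats $a$, which is impossible.

For the other pair, reverse all the ballots before applying the rule and reverse the resulting relation. This operation preserves transitivity and clone consistency, and it turns (L) and (NI) into (W) and (PI).
\end{proof}

\section{Runoffs}

\paragraph{6.1}\textbf{Computation.}
Formula (\ref{eq:d}) involves exponentially many sets, but a greedy procedure avoids them. Procedures of this type are familiar from bottleneck problems on antimatroids~\cite{bf}.

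Consider the row rule. A \textbf{sequence from $y$} is a list $r_1,\dots,r_{N-1}$ of the other options. We write
\[
T_i=\{y,r_1,\dots,r_{i-1}\},\qquad p_i=V(r_i,T_i).
\]
The sequence is \textbf{greedy} if each $r_i$ minimizes $V(r,T_i)$ among the options $r\notin T_i$.

\begin{lemma}\label{le:greedy}
For the row rule, every sequence from $y$ satisfies
\[
d(r_j,y)\le\max_{i\le j}p_i\qquad(1\le j\le N-1).
\]
Equality holds for a greedy sequence.
\end{lemma}

\begin{proof}
Let $X$ contain $r_j$ and omit $y$. Let $r_i$ be the first term of the sequence that lies in $X$. Then $i\le j$ and $T_i\subseteq A\setminus X$, so
\[
\sigma_R(X)\le V(r_i,A\setminus X)\le p_i.
\]
For a greedy sequence, $p_i=\sigma_R(A\setminus T_i)$. When $i\le j$, this set contains $r_j$ and omits $y$, so $p_i\le d(r_j,y)$.
\end{proof}

To compute a greedy sequence, keep for each ballot the list of options that it prefers to all of $T_i$. These lists only shrink, so all the counts can be maintained in $O(nN)$ operations. Doing this for every $y$ gives the row rule in $O(nN^2+N^3)$ operations.

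The column rule has the same cost. Its value $d(x,y)$ is the value $d(y,x)$ of the row rule on the reversed ballots. For the entry rule, the lemma and its proof hold with $\min_{s\in T}V(r,s)$ in place of $V(r,T)$. For the whole rule, only the initial segments of the ballots can have positive support, and there are at most $nN$ of them.

This completes the proof of Theorem~\ref{th:main}.

\paragraph{6.2}\textbf{The largest pile.}
Suppose now that the ballots are lists without ties, possibly truncated. In a runoff, each ballot lies in the pile of its most preferred remaining option, as long as it lists one. Eliminate the options in the order $r_{N-1},\dots,r_1$, so that $y$ survives. Then $p_i$ is the size of the pile of $r_i$ when it is eliminated. Counts of this kind are used for alliances declared in advance in~\cite{ps}.

Instant runoff discards the smallest pile at each stage. The row rule looks at the whole elimination order instead.

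\begin{theorem}\label{th:runoff}
\textup{(a)} Every winner of the row rule is the survivor of an elimination order that minimizes the largest discarded pile among all orders.

\textup{(b)} Suppose that the numbers $V(r,T)$ are pairwise distinct. Then the winner is unique. It is the survivor of every order whose discarded piles, sorted decreasingly, are lexicographically least.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:greedy}, $g(y)$ is the least value of $\max_i p_i$ over the sequences from $y$. So (a) follows from Proposition~\ref{pr:trans}.

Under the hypothesis of (b), $d(x,y)\ne d(y,x)$ for all $x\ne y$, so the winner is unique. Consider a sequence from $y$, and suppose that $x$ beats $y$. We will construct a better sequence from $x$.

Put $t=d(y,x)$. Follow a greedy sequence from $x$ until $y$ is reached. This builds a set $C\ni x,y$ with piles of size at most $t$. Then append the options outside $C$ in their old order. Each of them is now preceded by all its old predecessors, so its pile does not increase.

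Since $d(x,y)>t$, Lemma~\ref{le:greedy} shows that the old sequence has a pile $p_i>t$ with $x\notin T_i$. If $r_i\in C$, that pile has disappeared or has dropped to at most $t$. If $r_i\notin C$, its predecessors now include $x$, so its pile is strictly smaller by the hypothesis. Thus no pile exceeding $t$ has been created or increased, and one has been reduced or removed. The new order is lexicographically better.
\end{proof}

\remark The hypothesis of (b) cannot simply be ignored when defining the rule. Suppose that one elects the survivors of all orders that are best for a symmetric and strictly increasing criterion on the piles, such as their sum or the lexicographic criterion. No such rule is monotonic. Take
\[
4:\ z\succ a\succ x\succ w,\qquad 3:\ x\succ a\succ w\succ z,
\]
\[
1:\ a\succ w\succ z\succ x,\qquad 1:\ w\succ a\succ x\succ z.
\]
Eliminating $a,z,w$ in this order discards piles of sizes $1,4,2$. Every order has sorted piles at least $(4,2,1)$ term by term, so $x$ is elected. Now raise $x$ above $a$ in the last ballot. Eliminating $w,a,x$ then discards $1,1,4$. Every order that leaves $x$ has sorted piles at least $(4,1,1)$, with some strict inequality. So $x$ is no longer elected. The treatment of ties in (\ref{eq:d}) avoids this.

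\section{Paths and solid coalitions}

\paragraph{7.1}
Woodall's method~\cite{woodall}, on complete rankings, scans the sets $X$ by decreasing $\sigma_W(X)$. It replaces the surviving options by those that lie in $X$ whenever this leaves at least one. Its possible winners, over all orders of the sets with equal support, are the winners of the whole rule.

In fact, two options are treated alike until the first set that separates them. If $y$ beats $x$, that set contains $y$, so $x$ cannot survive. If $x$ is unbeaten, scan the sets that contain $x$ first among those of equal support. Then the first set that separates $x$ from any $y$ contains $x$, so $x$ is the sole survivor.

\paragraph{7.2}
Assume the complete case of \cite{cms}, that is, $v(p_{rs})+v(p_{sr})=1$. Let $P(x,y)$ be the greatest strength of a path from $x$ to $y$, where the strength of a path is its least $v(p_{rs})$. The method of paths puts $x$ above $y$ when $P(x,y)>P(y,x)$. The duality between paths and cuts~\cite{ef} says that
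\[
P(x,y)=\min_{T\ni x,\ T\not\ni y}\ \max_{s\in T,\ r\notin T}v(p_{sr}).
\]
Taking complements gives
\begin{equation}\label{eq:dual}
\max_{X\ni y,\ X\not\ni x}\ \min_{r\in X,\ s\notin X}v(p_{rs})=1-P(x,y).
\end{equation}
On complete rankings the left-hand side is $d(y,x)/n$ for the entry rule. So that rule is the method of paths.

The refined comprehensive prominence method of \cite[\S6.4.4]{cms} repeatedly restricts the pairwise scores to the minimizers of (\ref{eq:cms}). The following inclusion is reported in \cite[\S6.4.5]{cms} on experimental evidence. Related reductions are used in algorithms for the Schulze winners \cite{svx,fgn}.

\begin{proposition}
In the complete case, every winner of the method of paths is a refined comprehensive prominence winner.
\end{proposition}

\begin{proof}
By (\ref{eq:dual}), the minimizers of (\ref{eq:cms}) are the maximizers of $\min_{y\ne x}P(x,y)$. Let $B$ be their set and $\beta$ the maximum. Thus $B$ consists of the options that reach every other option by a path of strength at least $\beta$. Any option that reaches a member of $B$ by such a path also belongs to $B$.

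It follows that $P(x,y)\ge\beta>P(y,x)$ for $x\in B$ and $y\notin B$. It also follows that a strongest path between two members of $B$ stays inside $B$. So the winners of the method of paths lie in $B$, and they are unchanged by restriction to $B$. The same argument applies in each later round.
\end{proof}

\section{Recapitulation and concluding remarks}

The clause behind comprehensive prominence has a rectangle of premises. One can conjoin its members inside each ballot, or count the ballots first and keep the weakest count. This choice can be made separately for the insiders and for the outsiders. For the outsiders, it decides between the Condorcet winner condition and positive involvement. For the insiders, it decides between the Condorcet loser condition and negative involvement. Theorem~\ref{th:main} shows that every clone-consistent ranking rule faces these two dilemmas, and that there is no further conflict among the four conditions.

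Each of the new rules pays the corresponding price. In (\ref{eq:example}) every set that omits $y$ has column support at most 9, so the column rule elects the Condorcet loser $y$. By (S), however, it never elects an option that a majority ranks strictly last. For the votes $4:\ a\succ b\succ c$, $3:\ c\succ b\succ a$ and $2:\ b\succ a\succ c$, the row rule elects $a$, as instant runoff does, although $b$ is the Condorcet winner. Both rules also use more information than the pairwise scores.

Part (a) of Theorem~\ref{th:main} applies to choosing as well as to ranking. Part (b) concerns rankings only. In particular, we have not decided whether a decisive rule that is independent of clones can satisfy negative involvement, or even participation, if Condorcet losers are merely required never to be elected.

\end{document}
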